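\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\trunc}{trunc}

\title{Generating Binary Words at the Knuth--Yao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform binary word of length $n$ and Hamming weight $1\le k\le n/2$ has entropy $\HH=\log_2\binom nk$, and Knuth and Yao determined the exact minimum number of random bits needed to generate it.
We give an exact sampler that runs in optimal expected time $O(\HH/\log n)$ on a word RAM with $\Theta(\log n)$-bit words, returns the word in run-length form, and reads fewer than $\HH+2$ bits on average.
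For each $n$, it attains the Knuth--Yao minimum \emph{exactly} for all but $O(\log^{15}n)$ values of $k$.
For the remaining values, it does so after one bit of data has been precomputed in time $O(k\log^3 2k)$.
The main tool is an exact unranking bijection that is evaluated in average time $O(\HH/\log n)$.
\end{abstract}

\section{Introduction}

Drawing a uniform binary word with $n$ letters and $k$ ones, that is, a uniform $k$-subset of an $n$-set, is among the most basic tasks of random generation.
A sampler is judged on two costs: its running time and the number of fair bits that it reads.
Throughout, we assume $1\le k\le n/2$, logarithms are in base two, and
\[ N=\binom nk,\qquad \HH=\log N . \]
Every exact sampler reads at least $\HH$ bits on average.
The true minimum was found by Knuth and Yao~\cite{KY}: the number $T$ of bits read satisfies
\begin{equation}\label{eq:KY}
\PP(T>d)\ \ge\ \frac{2^d\bmod N}{2^d}\qquad\text{for all } d\ge0,
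\end{equation}
and equality can hold for all $d$ at once.
We call a sampler \emph{bit-optimal} in that case.
No other exact sampler improves on its mean, or on any of its tail probabilities.

A bit-optimal sampler is obtained by drawing a rank below $N$ with the Fast Dice Roller~\cite{Lumbroso} and unranking it~\cite{Cover}.
However, this multiplies and divides $\HH$-bit integers, and even the fast unranking method of Ryabko~\cite{Ryabko} spends polylogarithmic time per letter.

Linear-time samplers have therefore given up some random bits.
For $k\sim n^\beta$ with fixed $\beta\in(0,1)$, Bodini and Durand~\cite{BD1} recycle the permutation hidden in the Fisher--Yates shuffle, and obtain time $O(n)$ with $(1+\varepsilon)\HH+O(k)$ bits.
Zhang~\cite{Zhang} performs the recycling at each round of Floyd's sampler, in time $O(k\log k)$.
The online sampler of Draper and Saad~\cite{DS}, applied letter by letter with a loss of $1/n$ bits per letter, takes $O(n)$ word operations and $\HH+O(\log n)$ bits.
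Most recently, Bodini and Durand~\cite{BD2} obtained $O(n)$ \emph{bit} operations and $(1+O(1/\log n))\HH$ random bits for all $k$, together with an extension to larger alphabets.

\subsection*{Our Contribution}

We show that the Knuth--Yao minimum itself is compatible with optimal time.
The machine is a word RAM with words of $\Theta(\log n)$ bits, and an instruction can deliver at most one word of random bits.
Every sampler then needs expected time $\Omega(\HH/\log n)$.
Words are returned in a run-length code of at most $3\HH$ bits; writing out all $n$ letters, packed in machine words, takes time $O(n/\log n)$.

\begin{itemize}
\item We construct a bijection from $\{0,\dots,N-1\}$ onto the words of weight $k$ that is evaluated in time $O(\HH/\log n)$ on average over the ranks, for all $n$ and $k$ (Theorem~\ref{thm:unrank}).
\item We deduce a sampler with expected time $O(\HH/\log n)$ that reads fewer than $\HH+2$ bits on average, for all $n$ and $k$.
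For each $n$, it is bit-optimal for all but $O(\log^{15}n)$ weights $k$.
For every weight, it is bit-optimal once it is given one bit $\chi(n,k)$, computable in time $O(k\log^3 2k)$ (Theorem~\ref{thm:main}).
\item For words with prescribed letter counts over any alphabet, permutations included, we obtain expected time $O(n)$ and fewer than two bits above the entropy. The sampler is again bit-optimal given one precomputed bit (Theorem~\ref{thm:multi}).
\end{itemize}

In particular, in the regime $k\sim n^\beta$ of~\cite{BD1}, bit-optimal generation takes expected time $O(n/\log n)$ from scratch, written output included, with no exceptional weight.
The gain does not come from the machine model: in the bit-cost model of~\cite{BD2}, our binary sampler also performs $O(n)$ operations (Corollary~\ref{cor:bit}).

The method does not recycle bits.
We use exact bijections between huge sets of integers, chosen so that almost every input can be processed from its $O(\log n)$ leading bits.
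The few remaining inputs are kept, and are processed with exact arithmetic.

Several ingredients are borrowed.
Halving the word through Vandermonde's identity is the principle of hierarchical enumerative coding~\cite{Oktem} and of divide-and-conquer sampling~\cite{Sanders}.
Truncated binomial coefficients appear in the codes of Immink~\cite{Immink} and Tomic~\cite{Tomic}.
Computing on a short head and leaving the other bits in place is the idea behind the spill-over representation of P\u{a}tra\c{s}cu~\cite{Patrascu}, and Yu~\cite{Yu} exploits the fact that the top bits of an index usually determine the weight of a word.
These encodings accept a small redundancy, whereas equality in~\eqref{eq:KY} allows none.

Section~\ref{sec:existing} fixes the model and recalls the two classical algorithms that we modify.
Section~\ref{sec:unrank} constructs the unranking bijection.
Section~\ref{sec:sampling} shows how to draw the rank without knowing $N$ exactly, and analyses the resulting samplers.

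\section{Existing Algorithms}\label{sec:existing}

\subsection{Model and Arithmetic}

We write $[m]=\{0,\dots,m-1\}$, and $\len(x)$ for the number of binary digits of an integer $x\ge1$.
We set $\lambda=\len(n)$, so that $2^{\lambda-1}\le n<2^\lambda$.
The machine has words of $w=\Theta(\lambda)$ bits.
Memory accesses, the four integer operations, shifts, Boolean operations and $\len$ take unit time on words.
So does reading a chosen number, at most $w$, of fresh random bits.
An integer is \emph{short} if it has $O(\lambda)$ bits; arithmetic on short integers takes time $O(1)$.

Integers of $r\le n^{O(1)}$ words can be multiplied, and divided with remainder, in time $O(r\log^2 2r)$, by the Sch\"onhage--Strassen method and Newton iteration~\cite[Ch.~8--9]{GG}.
Hence a product of $r$ short integers, or of $r$ matrices of size $2\times2$ with short entries, is computed along a balanced tree in time $O(r\log^32r)$.
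In particular, $N$ can be evaluated exactly in time $O(k\log^32k)$.

Let $x_1<\dots<x_k$ in $\{1,\dots,n\}$ be the positions of the ones of a word, and let $x_0=0$.
The \emph{gap code} of the word lists the gaps $g_i=x_i-x_{i-1}$ in the $\gamma$-code of Elias~\cite{Elias}, which takes $2\lfloor\log g_i\rfloor+1$ bits per gap.
We use repeatedly that
\begin{equation}\label{eq:H}
\HH\ \ge\ k\log(n/k)\ \ge\ k\qquad\text{and}\qquad\HH\ge\log n .
\end{equation}
By concavity, the gap code has at most $k+2k\log(n/k)\le3\HH$ bits.

\subsection{The Fast Dice Roller}

The Fast Dice Roller~\cite{Lumbroso} maintains an integer $U$ that is uniform in $[M]$, starting from $(U,M)=(0,1)$.
It repeats the following two steps.
\begin{enumerate}
\item \textbf{Test:} If $M\ge N$, return $U$ when $U<N$, and otherwise subtract $N$ from both $U$ and $M$.
\item \textbf{Doubling:} Replace $(U,M)$ by $(2U+\text{a fresh bit},\,2M)$.
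\end{enumerate}
After $d$ bits and the test that follows them, $M=2^d\bmod N$, so equality holds in~\eqref{eq:KY}.

\begin{lemma}[Knuth and Yao~\cite{KY}]\label{lem:KY}
Let $N\ge2$. Every exact sampler of the uniform law on $N$ objects satisfies~\eqref{eq:KY}.
Moreover, $\sum_{d\ge0}\min(1,N2^{-d})\le\log N+2$.
\end{lemma}

\begin{proof}
The probability of returning a given object within $d$ bits is a multiple of $2^{-d}$ and is at most $1/N$.
It is therefore at most $\lfloor2^d/N\rfloor2^{-d}$, which gives~\eqref{eq:KY}.
With $x=N2^{-\lceil\log N\rceil}\in(1/2,1]$, the sum equals $\log N+2x-\log x$.
The convex function $2x-\log x$ takes the value $2$ at $1/2$ and at $1$.
\end{proof}

\subsection{Unranking by Halving}

For $m\ge2$, a word of length $m$ and weight $j$ consists of a left half of some weight $i$ and a right half of weight $j-i$. Thus
\begin{equation}\label{eq:vdm}
\binom mj=\sum_{i\in I}A_iB_i,\qquad A_i=\binom{\lfloor m/2\rfloor}{i},\quad B_i=\binom{\lceil m/2\rceil}{j-i},
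\end{equation}
where $I$ is the interval of indices whose term is nonzero.
It contains $\lfloor j/2\rfloor$ and has at most $m$ elements.
Any family of bijections from $[\binom mj]$ onto the disjoint union of the rectangles $[A_i]\times[B_i]$ gives a recursive unranking algorithm.
The usual choice subtracts the products $A_iB_i$ from the rank and then divides by $B_i$.
We make a cheaper choice.

\section{Lazy Unranking}\label{sec:unrank}

\subsection{Estimates of Binomial Coefficients}

We fix
\[ p=11\lambda,\qquad\delta=2^{-10\lambda},\qquad\theta=2^{1-9\lambda}. \]
A \emph{float} is an integer $a2^e$ with $1\le a<2^p$ and $e\ge0$, stored as the pair $(a,e)$, with $a\ge2^{p-1}$ whenever $e>0$.
An \emph{$\varepsilon$-estimate} of a positive integer $C$ is a float in $[(1-\varepsilon)C,\,C]$.
For real $x\ge1$, let $\trunc(x)$ be the largest float not exceeding $x$.
We have $\trunc(x)\ge(1-2^{1-p})x$ if $x$ is an integer or if $x\ge2^{p-1}$.

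\begin{lemma}\label{lem:est}
Let $m\le n$.
\begin{enumerate}
\item[(a)] We can compute $\delta$-estimates of $\binom m0,\binom m1,\dots,\binom mm$ one after the other, in time $O(1)$ each.
\item[(b)] For $n$ large enough, after a preparation of time $n^{1/4}\lambda^{O(1)}$, we can compute a $\delta$-estimate of any single $\binom mi$ in time $\lambda^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\est(m,0)=1$ and
\[ \est(m,i+1)=\trunc\Bigl(\est(m,i)\,\frac{m-i}{i+1}\Bigr)\qquad\text{for } i+1\le m/2, \]
and put $\est(m,i)=\est(m,m-i)$ for $i>m/2$.
The ratios used are at least $1$, so each step only needs short arithmetic on the mantissa, and the estimates are nondecreasing up to $m/2$.
While the argument of $\trunc$ is below $2^{p-1}$, the computation is exact.
Each later step loses a factor of at most $1-2^{1-p}$.
There are at most $n/2$ steps, so the relative error is at most $n2^{-p}\le\delta$.

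(b) Logarithms, exponentials and $\pi$ can be computed to $O(\lambda)$ bits in time $\lambda^{O(1)}$~\cite[Ch.~4]{BZ}.
We tabulate $\ln x!$ for $x\le n^{1/4}$ by summing logarithms.
For $x>n^{1/4}$, a fixed number of terms of Stirling's series gives $\ln x!$ with error $O(n^{-12})$.
We thus obtain $y$ with $|y-C|\le2^{-p-2}C$, where $C=\binom mi$.
If $y<2^p$, the integer nearest to $y$ is $C$, and it is a float.
Otherwise, $\trunc((1-2^{-p-2})y)$ lies between $(1-3\cdot2^{-p})C$ and $C$.
\end{proof}

\subsection{Splitting a Rank}

Let $C=\sum_{i\in I}A_iB_i$, where $I$ is an ordered set of at most $n$ indices and the $A_i,B_i$ are positive integers.
Suppose that we have $\theta$-estimates $\tilde C$, $\tilde A_i=a_i2^{e_i}$ and $\tilde B_i=b_i2^{f_i}$.
The \emph{core} of the rectangle $[A_i]\times[B_i]$ is $[\tilde A_i]\times[\tilde B_i]$ if $\tilde A_i\tilde B_i\ge2^{-p}\tilde C$, and is empty otherwise.
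The \emph{rim} is the set of triples $(i,R_1,R_2)$ such that $(R_1,R_2)$ lies in the $i$-th rectangle but not in its core.

Let $c_i$ be the size of the $i$-th core, and put $S_i=\sum_{i'\text{ before }i}c_{i'}$ and $S=\sum_ic_i$.
Algorithm~\ref{alg:split} assigns the first $S$ ranks to the cores and the others to the rim.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\DontPrintSemicolon
\caption{Split$(R)$}\label{alg:split}
\small
\Input{$R\in[C]$}
\Output{A triple $(i,R_1,R_2)$ with $R_1\in[A_i]$ and $R_2\in[B_i]$}
\BlankLine
\If{$S_i\le R<S_i+c_i$ for some $i$}{
  Write $R-S_i=(xb_i+y)2^{e_i+f_i}+u2^{f_i}+v$ with $x\in[a_i]$, $y\in[b_i]$, $u\in[2^{e_i}]$, $v\in[2^{f_i}]$\;
  \Return{$(i,\ x2^{e_i}+u,\ y2^{f_i}+v)$}\;
}
\tcp{Rare case, handled with exact arithmetic}
\Return{the element of index $R-S$ of the rim, in lexicographic order}\;
\end{algorithm}

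A rank is stored in a \emph{segment} of a bit array, given by the address of its lowest bit and by a length.
Leading zeros are allowed.
Put $\sigma=\max(0,\len(\tilde C)-1-3p)$, and call $\lfloor R/2^\sigma\rfloor$ the \emph{head} of $R$.

\begin{lemma}\label{lem:split}
Algorithm~\ref{alg:split} is a bijection from $[C]$ onto the disjoint union of the rectangles. Moreover:
\begin{enumerate}
\item[(a)] The rim has at most $3\theta C$ elements.
\item[(b)] Heads are short, and every $c_i$ is a multiple of $2^\sigma$. Hence the test $R<S_i+c_i$ only involves short integers.
\item[(c)] Suppose that $R<S$ and that $i$ has been found. In total time $O(1)$, we can produce a segment holding $R_1$ and then, once that segment is no longer needed, a segment holding $R_2$. Only the segment of $R$ is modified.
\end{enumerate}
\end{lemma}

\begin{proof}
The digits $(x,y,u,v)$ form a mixed-radix expansion of $R-S_i\in[c_i]$.
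So the first branch maps $[S]$ bijectively onto the union of the cores.
The rim has exactly $C-S$ elements, and the second branch enumerates them.

(a) We have $A_iB_i-\tilde A_i\tilde B_i\le2\theta A_iB_i$, and emptying a core loses at most $2^{-p}C$ further elements.
Therefore $C-S\le(2\theta+n2^{-p})C\le3\theta C$.

(b) We have $C\le2\tilde C<2^{\sigma+3p+2}$, so a head has at most $3p+2$ bits.
For a nonempty core, $2^{e_i+f_i}>2^{-2p}\tilde A_i\tilde B_i\ge2^{-3p}\tilde C$.
Thus $e_i+f_i\ge\sigma$.

(c) Shorten the segment to at most $\sigma+3p+2$ bits, which drops only zeros, and subtract $S_i/2^\sigma$ from the head.
The bits in positions $\ge e_i+f_i$ now hold the short integer $xb_i+y$.
Compute $x$ and $y$, overwrite these bits by $x$, and keep $y$ aside.
The part of the segment from position $f_i$ upwards then holds $R_1$.

Later, shorten the segment to at most $f_i+p$ bits, and overwrite the positions $\ge f_i$ by $y$.
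The bits of $v$ are untouched, so the segment holds $R_2$.
Both numbers fit, because $R_12^{f_i}\le R$ and $R_2\le R$.
In all, $O(\lambda)$ bits have been read or written, in $O(1)$ contiguous blocks.
\end{proof}

The point of (c) is that the long strings $u$ and $v$ are never copied.

\subsection{Recursive Unranking}

Algorithm~\ref{alg:unrank} applies the splitting to~\eqref{eq:vdm}, with $I$ ordered by increasing $|i-j/2|$ and ties broken towards the smaller index.
A call is a \emph{leaf} if $j\le1$; for dense words, we shall declare further calls to be leaves.
The other calls are \emph{internal}.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\DontPrintSemicolon
\caption{Unrank$(m,j,R)$}\label{alg:unrank}
\small
\Input{$R\in[\binom mj]$}
\Output{A word of length $m$ and weight $j$, appended to the output}
\BlankLine
\eIf{the call is a leaf}{
  Append the word of index $R$ in lexicographic order\;
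}{
  $(i,R_1,R_2)\leftarrow\mathrm{Split}(R)$ for the decomposition~\eqref{eq:vdm}\;
  Unrank$(\lfloor m/2\rfloor,\,i,\,R_1)$\;
  Unrank$(\lceil m/2\rceil,\,j-i,\,R_2)$\;
}
\end{algorithm}

By Lemma~\ref{lem:split} and induction, Unrank$(n,k,\cdot)$ is a bijection.
If the initial rank is uniform, then the output is uniform.
Likewise, conditionally on a call being made with parameters $(m,j)$, its rank is uniform in $[\binom mj]$.

\begin{lemma}\label{lem:node}
Consider an internal call of weight $j$ with a uniform rank.
Scanning $I$ in order examines $O(\sqrt j)$ indices on average, and the rim contributes $O(1)$ to the expected time.
\end{lemma}

\begin{proof}
The rim is reached with probability at most $3\theta=O(n^{-9})$.
In that case, we compute all the $A_i$, $B_i$ and $A_iB_i-c_i$, which have $O(n)$ words, by schoolbook arithmetic.
This locates the rectangle.
Its rim consists of rows of length $B_i-\tilde B_i$ followed by full rows, or of full rows only, so one division locates the element.
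We store $R_1$ and $R_2$ in new arrays.
The time is $O(n^3)$.

If $R$ falls in the $i$-th core, the scan examines at most $2|i-j/2|+1$ indices.
This happens with probability at most $A_iB_i/\binom mj$.
These numbers form a hypergeometric law whose mean is within $1/2$ of $j/2$ and whose variance is at most $j/4$.
The cores therefore contribute at most $\sqrt j+2$ indices on average.
\end{proof}

The calls are nodes of a fixed binary tree of intervals.
A node $v$ of depth $d$ has length $m_v\in\{\lfloor n/2^d\rfloor,\lceil n/2^d\rceil\}$.
Let $J_v$ be the number of ones of the uniform output word in $v$.
Since $m_v-1\le(n-1)2^{-d}$, we have
\begin{equation}\label{eq:pairs}
\EE\sum_{v\text{ of depth }d}J_v(J_v-1)=\frac{k(k-1)}{n(n-1)}\sum_{v\text{ of depth }d}m_v(m_v-1)\le k^22^{-d}.
\end{equation}
By the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{eq:cs}
\sum_{v\text{ of depth }d}\sqrt{J_v}\le\sqrt{2^dk}.
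\end{equation}

\begin{lemma}\label{lem:sparse}
Take as leaves only the calls with $j\le1$, and use the estimates of Lemma~\ref{lem:est}(a).
For all $1\le k'\le n'\le n$, Unrank$(n',k',R)$ lists the positions of the ones in increasing order, in time $O(k')$ on average over $R$.
\end{lemma}

\begin{proof}
Inequalities~\eqref{eq:pairs} and~\eqref{eq:cs} hold with $(n',k')$ in place of $(n,k)$, and we drop the primes.
A leaf costs $O(1)$, and there is one more leaf than there are internal calls.

\textbf{Splitting:}
Given the estimates, an internal call costs $O(\sqrt{J_v})$ on average, by Lemmas~\ref{lem:split} and~\ref{lem:node}.
As $\sqrt J\le J(J-1)$ for $J\ge2$, the expected total is of order at most
\[ \sum_{d\ge0}\min\bigl(\sqrt{2^dk},\ k^22^{-d}\bigr)=O(k). \]

\textbf{Estimates:}
For each depth and each of its two lengths $m$, we keep the array $\est(m,0),\est(m,1),\dots$ and extend it on demand.
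A call of depth $d$ and weight $j$ only uses entries of index at most $j$, in the arrays of depths $d$ and $d+1$.
Let $J_d^*$ be the largest weight of an internal call of depth $d$, or $0$ if there is none.
The arrays cost $O(\sum_dJ_d^*)$ in total.
Now $(J_d^*)^2\le2\sum_vJ_v(J_v-1)$, so~\eqref{eq:pairs} gives $\EE J_d^*\le\sqrt2\,k2^{-d/2}$.
The sum over $d$ is $O(k)$.
\end{proof}

\begin{theorem}\label{thm:unrank}
For all $1\le k\le n/2$, there is a bijection from $[N]$ onto the binary words of length $n$ and weight $k$ with the following property.
A deterministic algorithm, given $n$, $k$ and $R$ and no precomputed data, returns the gap code of the image of $R$ in time $O(\HH/\log n)$ on average over $R\in[N]$.
It can return the packed word instead, in average time $O(n/\log n)$.
\end{theorem}

\begin{proof}
If $k\le n^{7/8}$, then $k=O(\HH/\lambda)$ by~\eqref{eq:H}, and Lemma~\ref{lem:sparse} suffices.
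The same holds for bounded $n$.
Assume therefore that $k>n^{7/8}$ and that $n$ is large.
We use the estimates of Lemma~\ref{lem:est}(b).
Any preparation of time $n^{3/4}\lambda^{O(1)}$ is affordable, since this is $O(k/\lambda)$.
Put
\[ \kappa=\len(\lfloor3n/k\rfloor),\qquad t=\lfloor\lambda/(2\kappa)\rfloor,\qquad s=\lfloor tn/k\rfloor . \]
Then $t\ge2$, $t\le s\le\lambda n^{1/8}$, and $k/t=O(k\kappa/\lambda)=O(\HH/\lambda)$.
We now also treat as leaves the calls with $m\le s$ and $j\le t$.

\textbf{Leaves:}
We tabulate small blocks, as is usual for succinct dictionaries~\cite{RRR}.
For each $m\le s$, the number of words of length $m$ and weight at most $t$ is at most $(\mathrm es/t)^t\le2^{\kappa t}\le\sqrt{2n}$.
We enumerate them all in time $O(s^2\sqrt n)$, and fill a table indexed by $(m,j,R)$.
An entry holds the packed word, the positions of its first and last ones, and the code of the gaps between its ones.
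By concavity, this code has at most $t+2t\log(\mathrm es/t)=O(\lambda)$ bits.
A leaf therefore extends the gap code in time $O(1)$, or the packed word in time $O(1+m/\lambda)$.

\textbf{Number of Calls:}
An internal call has $m_v>s$ or $J_v>t$.
The tree has $O(n/s)=O(k/t)$ nodes with $m_v>s$.
By~\eqref{eq:pairs}, the expected number of nodes with $J_v>t$ is at most
\[ \sum_{d\ge0}\min\bigl(2^d,\ (k/t)^22^{-d}\bigr)=O(k/t). \]
So there are $O(\HH/\lambda)$ calls on average.

\textbf{Long Calls:}
For $m>n^{1/4}$, we scan $I$ and compute each estimate when it is needed.
These calls have depth $d$ with $2^d=O(n^{3/4})$.
By Lemma~\ref{lem:node} and~\eqref{eq:cs}, their expected total cost is
\[ \sqrt k\,n^{3/8}\lambda^{O(1)}\le kn^{-1/16}\lambda^{O(1)}=O(k/\lambda). \]

\textbf{Short Calls:}
For each pair $(m,j)$ with $m\le n^{1/4}$, we tabulate the estimates and the heads of the sums $S_i$ for the nonempty cores.
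We add a guide table in the manner of Chen and Asau~\cite{CA}.
The heads below $S/2^\sigma$ are cut into at most $m$ buckets of $g=\lceil S/(2^\sigma m)\rceil$ consecutive values, and each bucket stores the core containing its first value.
All these tables take time $n^{3/4}\lambda^{O(1)}$.

To find the core of $R<S$, we start from the core stored in its bucket and move forward.
Each move crosses a boundary between two cores that lies strictly inside the bucket.
If $g=1$, there is no such boundary.
If $g\ge2$, each bucket has probability at most $g2^\sigma/S\le2/m$, and there are at most $m$ boundaries in all.
We thus make at most two moves on average.
With Lemma~\ref{lem:split}(c) and the rim bound of Lemma~\ref{lem:node}, a short call costs $O(1)$ on average.

Adding these costs gives $O(\HH/\lambda)$.
For the packed word, we first clear an array of $n$ bits and then write the leaves, which adds $O(n/\lambda)$ in both regimes.
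\end{proof}

\section{Optimal Sampling of Binary Words}\label{sec:sampling}

\subsection{Drawing the Rank from an Estimate}

It remains to draw the rank.
We cannot afford to evaluate $N$ at every run, and the Fast Dice Roller uses it twice: to decide at which depths to stop, and to subtract it from $U$.
We read the stopping depths from the leading digits of $1/N$, and we replace the subtraction by another bijection.

In this subsection, $N$ is any integer with $2\le N\le n^n$, and $\tilde N$ is a $\theta$-estimate of it.
Put
\[ L=4\len(\lambda),\qquad D=\len(\tilde N)+L,\qquad X=\frac{2^D}{N},\qquad q=\Bigl\lfloor(1-\theta)\frac{2^D}{\tilde N}\Bigr\rfloor,\qquad\eta=\theta2^{L+1}. \]
We have $\lambda^4<2^L\le16\lambda^4$ and $2^D/\tilde N\le2^{L+1}$, and $q$ is computed in time $O(1)$.
Since $\eta\le2^{2-5\lambda}$ and $D+1\le2^{2\lambda+1}$, we have
\begin{equation}\label{eq:eta}
(D+1)\eta<1 .
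\end{equation}
The number $(1-\theta)2^D/\tilde N$ lies in $[X-\eta,X]$. Therefore
\begin{equation}\label{eq:chi}
\chi:=\lfloor X\rfloor-q\in\{0,1\},\qquad\text{and}\qquad X<q+1+\eta .
\end{equation}

Algorithm~\ref{alg:rank} takes a bit $\xi\le\chi$; the choice $\xi=0$ is always allowed.
It uses
\[ Q=q+\xi,\qquad\hat N=\lfloor(1+2\theta)\tilde N\rfloor,\qquad M_d=2^d-N\lfloor Q/2^{D-d}\rfloor\quad(0\le d\le D). \]
Note that $\tilde N\le N\le\hat N$, and that $M_d\ge0$ because $Q\le X$.
The numbers $M_d$ are only computed in the branches where $N$ has been evaluated.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\DontPrintSemicolon
\caption{DrawRank$(\tilde N,\xi)$}\label{alg:rank}
\small
\Input{A $\theta$-estimate $\tilde N$ of $N$, and a bit $\xi\le\chi$}
\Output{A uniform element of $[N]$}
\BlankLine
$d_0\leftarrow\len(\tilde N)-1$,\quad $U\leftarrow$ the integer formed by $d_0$ fresh bits\;
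\For{$d\leftarrow d_0$ \KwTo $D$}{
  \lIf{$d>d_0$}{$U\leftarrow2U+\text{a fresh bit}$}
  \If{$\lfloor Q/2^{D-d}\rfloor$ is odd}{
    \lIf{$U<\tilde N$}{\Return{$U$}}
    \eIf{$U\ge\hat N$}{
      $U\leftarrow U-\hat N$\;
    }{
      Evaluate $N$ exactly, unless this has already been done\;
      \lIf{$U<N$}{\Return{$U$}}
      $U\leftarrow U-N+\max(0,\,M_d+N-\hat N)$\;
    }
  }
}
Evaluate $N$ exactly, and run the Fast Dice Roller from $(U,M_D)$, starting with a test\;
\end{algorithm}

\begin{lemma}\label{lem:rank}
Algorithm~\ref{alg:rank} returns a uniform element of $[N]$ and reads fewer than $\log N+2$ bits on average.
If $\xi=\chi$, it is bit-optimal.
If $N$ can be evaluated in time $\tau$, its expected time is $O(1+\lambda^{-1}\log N+\tau\lambda^{-4})$.
\end{lemma}

\begin{proof}
\textbf{Claim:} At the end of round $d$, the map that sends a string of $d$ bits on which the algorithm has not returned to the value of $U$ is a bijection onto $[M_d]$.

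\textit{Proof of claim:}
For $d<d_0$, we have $2^d<N$, so $\lfloor Q/2^{D-d}\rfloor=0$ and $M_d=2^d$.
Thus, in round $d_0$, and by induction in each later round, $U$ takes each value of $[2M_{d-1}]$ on exactly one string before the parity test.
If $\lfloor Q/2^{D-d}\rfloor$ is even, then $M_d=2M_{d-1}$ and we are done.

Otherwise, put $M=2M_{d-1}=M_d+N$.
Each value of $[N]$ is returned, on exactly one string.
If $M\ge\hat N$, the interval $[\hat N,M)$ is shifted onto $[0,M-\hat N)$, and $[N,\hat N)$ is shifted onto $[M-\hat N,M-N)$.
If $M<\hat N$, the interval $[N,M)$ is shifted onto $[0,M-N)$.
This proves the claim.

\textbf{Uniformity:}
Every test that can return treats all the elements of $[N]$ alike, and the Fast Dice Roller halts almost surely.
So the output is uniform.

\textbf{Bit Complexity:}
By the claim, $\PP(T>d)=M_d2^{-d}$ for $d<D$.
By~\eqref{eq:chi}, $M_D=N(X-Q)<2N$.
The first test of the Fast Dice Roller therefore reduces the range to $2^D\bmod N$, and $\PP(T>d)=(2^d\bmod N)2^{-d}$ for all $d\ge D$.

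If $\xi=\chi$, then $Q=\lfloor X\rfloor$ and $\lfloor Q/2^{D-d}\rfloor=\lfloor2^d/N\rfloor$.
Hence $M_d=2^d\bmod N$, and the algorithm is bit-optimal.
Its mean is below $\log N+2$ by Lemma~\ref{lem:KY}, because $2^d\bmod N<N$.

Suppose now that $\xi=0$ and $\chi=1$.
For $d<D$ and $r=D-d$, we have $\lfloor Q2^{-r}\rfloor\ge(Q+1)2^{-r}-1$.
With~\eqref{eq:chi}, this gives
\[ \frac{M_d}N=X2^{-r}-\lfloor Q2^{-r}\rfloor\le1+(X-Q-1)2^{-r}<1+\eta2^{-r}. \]
Consequently, $\PP(T>d)\le\min(1,N2^{-d})+\eta N2^{-D}$ for $d<D$.
At depth $D$, we have $\min(1,N2^{-D})=N2^{-D}$, whereas $\PP(T>D)=(X-\lfloor X\rfloor)N2^{-D}<\eta N2^{-D}$.
Summing over $d$, Lemma~\ref{lem:KY} and~\eqref{eq:eta} give
\[ \EE T\le\log N+2-\bigl(1-(D+1)\eta\bigr)N2^{-D}<\log N+2 . \]

\textbf{Time Complexity:}
In both cases, $\PP(T>d)\le2N2^{-d}$ for all $d$.
As $N<2^{d_0+2}$, there are $O(1)$ rounds on average, including those of the Fast Dice Roller.
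Apart from the evaluation of $N$, the initialization and each round take time $O(1+\lambda^{-1}\log N)$, since they only involve additions, shifts, comparisons and products by short integers.

The parity test can only succeed when $2^d\ge N$.
By the claim, round $d$ meets a value $\tilde N\le U<\hat N$ with probability at most $2\theta N2^{-d}$, and these probabilities sum to at most $4\theta$.
The last line is reached with probability $M_D2^{-D}\le2^{2-L}$.
So $N$ is evaluated with probability $O(\lambda^{-4})$.
\end{proof}

\subsection{Computing the Missing Bit}

We return to $N=\binom nk$.
We take for $\tilde N$ the estimate used at the root in Theorem~\ref{thm:unrank}, which is computed in time $O(\HH/\lambda)$, and we write $\chi(n,k)$ for the bit defined by~\eqref{eq:chi}.
Then
\[ \chi(n,k)=1\iff\rho\le1,\qquad\text{where }\rho=\frac{(q+1)N}{2^D}\le2 . \]
This comparison is hard only when $\rho$ is extremely close to $1$.
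We show that this cannot happen for many weights.

\begin{lemma}\label{lem:chi}
There is a deterministic algorithm of time $O(\HH/\log n)$ that returns either $\chi(n,k)$ or ``undecided''.
For each $n$, it is undecided for $O(\log^{15}n)$ weights $k\le n/2$.
\end{lemma}

\begin{proof}
If $k<\lambda^{10}$, the algorithm is undecided.
Assume $k\ge\lambda^{10}$, which forces $\lambda\ge4$, and put
\[ P=\lfloor k/\lambda^8\rfloor,\qquad\Delta=3\lceil k/\lambda^4\rceil\le k . \]

\textbf{Computing $P$ Bits of $\rho$:}
Let $\pi_i=\binom nik^i(n-k)^{n-i}n^{-n}$ be the binomial law of mean $k$, and let $G=\sum_{|i-k|\le\Delta}\pi_i/\pi_k$.
By Chernoff's bound, the mass outside this window is at most $2\exp(-\Delta^2/3k)\le2\mathrm e^{-3P}\le2^{-P-2}$.
Hence
\begin{equation}\label{eq:window}
1-2^{-P-2}\ \le\ \pi_kG=N\cdot\frac{G\,k^k(n-k)^{n-k}}{n^n}\ \le\ 1 .
\end{equation}
We have $\pi_{i+1}/\pi_i=u_i/v_i$ with the short integers $u_i=(n-i)k$ and $v_i=(i+1)(n-k)$.
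By Horner's rule, the part $i\ge k$ of $G$ is obtained as an exact fraction from the product of the $\Delta$ matrices $\bigl(\begin{smallmatrix}u_i&v_i\\0&v_i\end{smallmatrix}\bigr)$.
The part $i<k$ is symmetric.
This is the classical binary splitting method~\cite[Ch.~4]{BZ}, and it takes time $O(\Delta\lambda^3)=O(k/\lambda)$.

We evaluate the three powers in~\eqref{eq:window} by repeated squaring, in floating point with $P+2\lambda+O(1)$ bits of precision; the rounding error is amplified by a factor $O(n)$.
This takes $O(\lambda)$ operations, each of time $O((1+P/\lambda)\lambda^2)$, so the time is again $O(k/\lambda)$.
From~\eqref{eq:window} and $\rho\le2$, we obtain $\tilde\rho$ with $|\tilde\rho-\rho|\le2^{-P}$.
If $|\tilde\rho-1|>2^{-P}$, we know $\chi(n,k)$.
Otherwise the algorithm is undecided, and
\begin{equation}\label{eq:close}
|\rho-1|\le2^{1-P}.
\end{equation}

\textbf{Counting Undecided Weights:}
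Fix a power of two $K$ and a value of $q$.
Let $k<k'$ be two undecided weights in $[K,2K)$, both at least $\lambda^{10}$, with this value of $q$.
We mark with a prime the quantities attached to $k'$.
Both $P$ and $P'$ are at least
\[ P_0=\lambda^{-8}\max(K,\lambda^{10})-1\ \ge\ 15 . \]
By~\eqref{eq:close}, $|\rho'/\rho-1|\le2^{3-P_0}$ and $\rho/\rho'\le2$.
On the other hand,
\[ \frac{\rho'}\rho=2^{D-D'}\,\frac uv,\qquad u=\prod_{i=k}^{k'-1}(n-i),\quad v=\prod_{i=k}^{k'-1}(i+1), \]
and $u,v\le2^{\lambda(k'-k)}$.
This ratio is a fraction with denominator $v$ if $D\ge D'$, and with denominator $2^{D'-D}v=u\rho/\rho'\le2u$ otherwise.
If it differs from $1$, it therefore differs by at least $2^{-\lambda(k'-k)-1}$, and then
\[ k'-k\ \ge\ \frac{P_0-4}\lambda\ \ge\ \frac K{2\lambda^9}. \]

It follows that, within an interval of length less than $K/(2\lambda^9)$, the undecided weights under consideration have the same $\rho$.
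Their coefficients $\binom nk$ then have the same odd part.
By Kummer's theorem, the exponent of $2$ in $\binom nk$ is the number of carries in the binary addition of $k$ and $n-k$, so it is less than $\lambda$.
Since $\binom nk$ is strictly increasing for $k\le n/2$, the interval contains at most $\lambda$ of these weights.

We need $O(\lambda^9)$ intervals to cover $[K,2K)$.
There are $O(\lambda^4)$ values of $q$, because $q\le2^{L+1}$, and at most $\lambda$ values of $K$.
The total is $O(\lambda^{15})$.
\end{proof}

\subsection{The Sampler}

The sampler draws $R$ with Algorithm~\ref{alg:rank} and returns its image under the bijection of Theorem~\ref{thm:unrank}.

\begin{theorem}\label{thm:main}
Let $1\le k\le n/2$ and $\HH=\log\binom nk$, and consider a word RAM with words of $\Theta(\log n)$ bits.
\begin{enumerate}
\item[(i)] There is a sampler, using no precomputed data, that returns the gap code of an exactly uniform word of length $n$ and weight $k$.
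For all $n$ and $k$, it runs in expected time $O(\HH/\log n)$ and reads fewer than $\HH+2$ bits on average.
For each $n$, it is bit-optimal for all but $O(\log^{15}n)$ values of $k$.
\item[(ii)] For all $n$ and $k$, the sampler is bit-optimal, with the same time bound, when it is given the bit $\chi(n,k)$.
This bit is computable deterministically in time $O(k\log^32k)$.
\end{enumerate}
The time bound is optimal up to a constant factor.
The packed word can be returned instead of the gap code, in expected time $O(n/\log n)$.
\end{theorem}

\begin{proof}
For (i), we run the algorithm of Lemma~\ref{lem:chi}, and take $\xi=\chi(n,k)$ if it decides and $\xi=0$ otherwise.
For (ii), we take $\xi=\chi(n,k)$.
This bit is obtained by evaluating $N$ exactly and comparing $(q+1)N$ with $2^D$, in time $O(k\log^32k)$.

\textbf{Bit Complexity:}
The unranking is a bijection and reads no random bit.
Uniformity and the statements on bits therefore follow from Lemmas~\ref{lem:rank} and~\ref{lem:chi}.

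\textbf{Time Complexity:}
Lemma~\ref{lem:rank} with $\tau=O(k\lambda^3)$ shows, by~\eqref{eq:H}, that the rank is drawn in expected time $O(\HH/\lambda)$.
The rank is uniform, so Theorem~\ref{thm:unrank} gives the stated bounds for the unranking.
Conversely, every exact sampler reads at least $\HH$ bits on average~\cite{KY}, and an instruction reads $O(\lambda)$ bits.
\end{proof}

\begin{remark}
With the computation of $\chi$ included, (ii) gives a bit-optimal sampler of expected time $O(k\log^32k)$ for every pair $(n,k)$.
This is $O(n)$ for $k\le n/\log^3n$, and $o(n/\log n)$ for $k\sim n^\beta$ with $\beta<1$.
\end{remark}

\begin{remark}\label{rem:need}
Some test of this kind is unavoidable.
A bit-optimal sampler never stops before $\lceil\HH\rceil$ bits, and stops after exactly $\lceil\HH\rceil$ bits with probability greater than $1/2$.
The least number of bits read in three runs thus equals $\lceil\log\binom nk\rceil$ with probability at least $7/8$.
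Removing the exceptional weights from (i) would therefore yield a randomized algorithm that compares any binomial coefficient with a power of two in expected time $O(\HH/\log n)$.
We do not know such an algorithm.
\end{remark}

In the bit-RAM of~\cite{BD2}, accessing one bit of memory or reading one random bit costs $1$.
Adding, subtracting, comparing or copying $\ell$-bit integers costs $O(\ell)$, while multiplication and division are charged at the schoolbook rate.

\begin{corollary}\label{cor:bit}
Fix $\gamma\in(0,1)$.
In the bit-RAM, the sampler of Theorem~\ref{thm:main}(i) can be implemented with $O(\HH+n^\gamma)$ expected bit operations if it returns the gap code, and $O(n)$ if it returns the whole word.
Its consumption of random bits is unchanged.
\end{corollary}

\begin{proof}
It suffices to simulate each word instruction with $O(\lambda)$ bit operations.
This is immediate except for multiplication and division.
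Cut words into $O(1)$ digits of $\lceil\gamma\lambda/4\rceil$ bits.
Tabulate the products of two digits and the divisions of a two-digit number by a digit, which takes $n^{3\gamma/4}\lambda^{O(1)}=O(n^\gamma)$ bit operations.
Long multiplication and long division~\cite[\S4.3.1]{Knuth} then need $O(1)$ additions and table accesses, each of cost $O(\lambda)$.
\end{proof}

\subsection{Larger Alphabets}

\begin{theorem}\label{thm:multi}
Let $r\ge2$, let $k_1,\dots,k_r$ be positive integers of sum $n$, and let $N=n!/(k_1!\cdots k_r!)$.
On the same word RAM, an exactly uniform word with these letter counts can be generated in expected time $O(n)$, with fewer than $\log N+2$ random bits on average.
The implied constant is absolute.
The sampler is bit-optimal when it is given one bit, which depends only on the counts and is computable in time $O(n\log^3n)$.
\end{theorem}

\begin{proof}
Put $n_i=k_i+\dots+k_r$ and $N_i=\binom{n_i}{k_i}$.
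Put $F_i=N_iF_{i+1}$ with $F_{r+1}=1$, so that $F_1=N$.
Lemma~\ref{lem:est}(a) gives $\delta$-estimates $\tilde N_i$ in total time $O(n)$.
Define $\tilde F_{r+1}=1$ and $\tilde F_i=\trunc(\tilde N_i\tilde F_{i+1})$.
The relative error of $\tilde F_i$ is at most $r(\delta+2^{1-p})\le\theta$.

\textbf{Drawing the Rank:}
We apply Lemma~\ref{lem:rank} with $\tilde N=\tilde F_1$ and $\tau=O(n\lambda^3)$, taking $\xi=\chi$ if this bit is given and $\xi=0$ otherwise.
This yields a uniform rank in expected time $O(n)$, with the stated number of bits.
One exact evaluation of $N$ determines $\chi$.

\textbf{Unranking:}
We keep an array of the free positions.
At step $i$, Algorithm~\ref{alg:split}, with a single rectangle, maps the current rank in $[F_i]$ to a pair in $[N_i]\times[F_{i+1}]$.
By Lemma~\ref{lem:split}, this takes expected time $O(1)$, since the rim costs $O(n^3)$ and has probability $O(n^{-9})$.
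Lemma~\ref{lem:sparse} turns the first component into a set of $k_i$ cells of the array, in average time $O(k_i)$.
We write the letter $i$ at the positions stored in these cells.
We then delete the cells in decreasing order, each by overwriting it with the last cell and shortening the array.
The second component is the rank for step $i+1$.

Given the previous steps, each step is a bijection, so the word is uniform.
The total expected time is $O(k_1+\dots+k_r)=O(n)$.
\end{proof}

\section{Conclusion}

On a word RAM, words of fixed Hamming weight can be unranked in optimal average time.
They can then be sampled in optimal expected time with exactly the Knuth--Yao number of random bits, provided that one bit is precomputed for a polylogarithmic number of weights per length.
Without that bit, the sampler is still exact, has the same running time, and stays within two bits of the entropy.
The results are asymptotic, and we have not tried to optimize the precision $p$ or the exponent $15$.

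Two questions remain.
The first is whether the exceptional weights can be removed; by Remark~\ref{rem:need}, this requires a fast comparison of binomial coefficients with powers of two.
The second is whether the unranking time of Theorem~\ref{thm:unrank} can be achieved for every rank, rather than on average.

\end{document}
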